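# The Complexity of Second-Price Pacing with Three Buyers and a Continuum of Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacing equilibria of second-price auctions are PPAD-hard to compute, but the known reductions use many buyers. With a constant number of buyers and an explicit list of goods, the problem is solvable in polynomial time. A pacing system, however, does not work from a list of goods: it sets multipliers and observes expenditures. We ask how many buyers it takes to make pacing hard in this setting.

The answer is three. Consider smooth markets with a continuum of goods, given by a program that evaluates expenditures. Finding a $\gamma$-approximate pacing equilibrium, with $\gamma$ in binary, takes polynomial time for two buyers and is PPAD-complete for every fixed number $n\ge3$ of buyers. For fixed $n\ge 3$, bounded value-to-budget ratios and $r\ge n-1$ bounded derivatives, the worst-case number of expenditure queries is $\Theta(\gamma^{-(n-2)/r})$, with or without randomization. With bounded ratios and only one bounded derivative, we show that $\mathrm{poly}(n,1/\gamma)$ queries suffice, and $\tilde O(1/\gamma)$ for fixed $n$, if computation is unrestricted.

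## 1 Introduction

Advertising platforms commonly manage budgets by *pacing*. Each buyer receives a multiplier in $(0,1]$ that scales all of her bids, and the multiplier is adjusted from day to day according to what she spends. The steady states of this process are the *pacing equilibria* of Conitzer et al. [2022]: nobody overspends, and anybody who underspends has multiplier one.

Chen, Kroer and Kumar [2024] proved that finding a pacing equilibrium of second-price auctions is PPAD-complete. They concluded that pacing dynamics, such as those of Borgs et al. [2007], cannot always converge quickly unless PPAD has polynomial-time algorithms. The two halves of their theorem use the market very differently. The hardness proof needs many buyers, and necessarily so: if the goods are listed and the number of buyers is constant, there is a polynomial-time algorithm [Yan et al., 2026]. The membership proof colors an $(n-1)$-dimensional simplex and applies Sperner's lemma. This coloring looks only at the total expenditures of the $n$ buyers, as pacing dynamics do.

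This paper asks whether that coloring is as hard as an arbitrary one. There are reasons to doubt it. A buyer's expenditure is monotone in her own multiplier, and all $n$ expenditures derive from a single convex welfare function. In envy-free cake cutting, which has a similar Sperner proof, monotonicity makes the cases of three and four agents easy [Deng et al., 2012; Hollender and Rubinstein, 2023]. We show that for pacing, this structure does not save even one dimension.

### 1.1 Main Contributions

We work with markets given by a measure on value vectors, with arbitrary correlation and no ties. A market is *$(r,R,K)$-smooth* if each buyer's total value is at most $R$ times her budget and, on a box containing all equilibria, the first $r$ derivatives of expenditure divided by budget are at most $K$ (Definition 2). In the problem $n$-Pacing, a $(1,R,K)$-smooth market with $n$ buyers is given by a program that evaluates expenditures, and the accuracy $\gamma$ is given in binary.

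**Theorem 1.** *$2$-Pacing is solvable in polynomial time. For every fixed $n\ge3$, $n$-Pacing is PPAD-complete, even with equal budgets and constant $R$ and $K$.*

The hard instances have exponentially small $\gamma$. This is necessary, since for fixed $n,R,K$ a grid search takes $\mathrm{poly}(1/\gamma)$ evaluations. Our second result finds the exact polynomial. A *query* posts multipliers and returns the exact expenditures.

**Theorem 2.** *Fix $n\ge3$ and $r\ge1$. For fixed $R$ and $K$, a deterministic algorithm finds a $\gamma$-approximate pacing equilibrium of any $(r,R,K)$-smooth market with $O(\gamma^{-(n-2)/r})$ queries. If $r\ge n-1$, then for $R=5$ and a suitable constant $K$, every randomized algorithm needs $\Omega(\gamma^{-(n-2)/r})$ expected queries in the worst case.*

The lower bound needs some restriction on $r$. The next theorem shows that it fails for $r<n-2$.

**Theorem 3.** *A deterministic algorithm with unrestricted computation finds a $\gamma$-approximate pacing equilibrium of any $(1,R,K)$-smooth market with $O(n^3R^2\gamma^{-2}\log(nRK/\gamma))$ queries. For fixed $n$, it needs only $(R/\gamma)\cdot\mathrm{polylog}(RK/\gamma)$ queries.*

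**Implications.** Think of a query as one day of auctions. By Theorem 2, any dynamics that observes only total expenditures needs $\Omega(\gamma^{-1/2})$ days on some three-buyer market with bounded second derivatives. This holds for centralized dynamics and uses no complexity assumption. More generally, no finite number of bounded derivatives guarantees a geometric rate of convergence. In the other direction, Theorem 3 shows that polynomially many days reveal enough to locate an approximate equilibrium whenever $R$, $\log K$ and $1/\gamma$ are polynomial in $n$. In that regime the barrier of Chen, Kroer and Kumar is purely computational.

### 1.2 Techniques Used

A second-price payment is a VCG payment. Up to a term common to all buyers, the expenditure vector is therefore the gradient of the welfare plus a vector of Clarke terms, the $i$-th of which does not depend on buyer $i$. Neither part suffices for a direct reduction. Finding a stationary point of a minimization problem is in PPAD $\cap$ PLS [Fearnley et al., 2021], and with three buyers each Clarke term is essentially a function of one variable.

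We first build a *flat* market, in which all buyers spend exactly the same amount on an open set of multipliers. We then perturb it. The Clarke term of one buyer receives a fast oscillation that does not depend on the instance being encoded. We show that such an oscillation, added to a suitable gradient, can imitate the zeros of an arbitrary vector field. This step adapts the corrugations of Nash [1954] and Gromov [1986]. Finally, *threshold goods*, an idea from Chen, Kroer and Kumar, keep all equilibria near the flat region.

The upper bound of Theorem 2 combines interpolation with divide and conquer for fixed points [Hirsch et al., 1989; Chen and Deng, 2008]. Theorem 3 uses the halving method [Littlestone, 1988], with Brouwer's theorem selecting each query. Chen, Li and Yannakakis [2024] used a similar combination for contraction maps.

### 1.3 Additional Related Work

For explicit markets with many buyers, hardness is now known for every constant $\gamma<1/3$ [Chen and Li, 2025] and indeed every constant $\gamma<1$ [Liu, 2026]. Explicit markets with constantly many goods are tractable [Huang et al., 2026]. In stochastic and fluid markets, pacing dynamics converge under strong monotonicity [Balseiro and Gur, 2019] and under diagonal dominance [Afiouni and Kroer, 2026]. The latter paper uses essentially our model and describes the Jacobian of expenditures. Our Lemma 3 is a converse at all orders, in the spirit of the Sonnenschein–Mantel–Debreu theorem [Debreu, 1974]. Its sign conditions on the welfare are familiar from discrete choice theory [McFadden, 1981].

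## 2 Model

A *market* consists of $n$ buyers with budgets $B_i>0$ and a finite measure $\mu$ on value vectors $v\in\mathbb R_{\ge0}^n$, with $V_i=\int v_i\,d\mu<\infty$. Under multipliers $\alpha\in\mathbb R^n_{>0}$, buyer $i$ bids $\alpha_iv_i$. We require that for every $\alpha$, ties between positive bids have measure zero. The perturbed pacing games of Borgs et al. and of Chen, Kroer and Kumar are examples. The *expenditure* and the *load* of buyer $i$ are
$$P_i(\alpha)=\int \max_{j\ne i}\alpha_jv_j\cdot\mathbf 1\Big[\alpha_iv_i>\max_{j\ne i}\alpha_jv_j\Big]d\mu,\qquad \ell_i(\alpha)=\max\{\alpha_i,\;P_i(\alpha)/B_i\}.$$
Both are continuous and scale linearly with $\alpha$.

**Definition 1 (Approximate Pacing Equilibria).** A vector $\alpha\in(0,1]^n$ is a *$\gamma$-approximate PE* if for every $i$:

- (a) $P_i(\alpha)\le B_i$;
- (b) $P_i(\alpha)<(1-\gamma)B_i$ implies $\alpha_i\ge1-\gamma$.

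Equivalently, $1-\gamma\le\ell_i(\alpha)\le1$ for every $i$.

We put $u_i=\ln\alpha_i$, and freely regard functions of $\alpha$ as functions of $u$.

**Definition 2 (Smooth Markets).** Let $R,K\ge2$. A market is *$(r,R,K)$-smooth* if $V_i\le RB_i$ for all $i$, and each $P_i/B_i$ is a $C^r$ function of $u$ on $[-\ln 2R,0]^n$ whose partial derivatives of orders $1,\dots,r$ are at most $K$ in absolute value.

A buyer never pays more than her bid, so in such a market
$$\alpha_i\le\ell_i(\alpha)\le R\alpha_i.\tag{1}$$
In particular, a $\gamma$-approximate PE has $\alpha_i\ge(1-\gamma)/R$.

The input to *$n$-Pacing* consists of the budgets, $R$, $K$ and $\gamma$ in binary, and a polynomially clocked Turing machine that computes $P(\alpha)$ to any requested number of bits. It is promised that $P$ comes from a $(1,R,K)$-smooth market. The output is a rational $\gamma$-approximate PE.

**Notation.** A function $F$ of $u$ is *homogeneous* if $F(u+t\mathbf 1)=e^tF(u)$; then $\sum_i\partial_iF=F$. For nonempty $S\subseteq[n]$, let $\bar u_S$ be the mean of $(u_i)_{i\in S}$, let $\bar u=\bar u_{[n]}$, and let
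$$D_SF=(-1)^{|S|-1}\Big(\prod_{i\in S}\frac{\partial}{\partial u_i}\Big)F.$$
The *window* $U_\rho$ is the convex set $\{u:\max_iu_i-\min_iu_i<\rho\}$, in whichever space $\mathbb R^S$ is under discussion. We write $\|\cdot\|$ for the maximum norm.

The *welfare* is $W=\int\max_j\alpha_jv_j\,d\mu$, and $W_{-i}=\lim_{u_i\to-\infty}W$ is the welfare without buyer $i$. The derivative $\partial_iW$ is the integral of the winning bids of buyer $i$. Comparing the two sides good by good gives
$$P_i=\partial_iW-W+W_{-i}.\tag{2}$$
All these quantities are linear in $\mu$, so they also make sense for signed measures.

## 3 Hardness Results

Fix $n\ge3$ and $r\ge n-1$, and let $d=n-1$. Constants may depend on $n$ and $r$.

A *grid instance* of side $N$ is a map $g:\{0,\dots,N\}^d\to\{-1,0,1\}^d$ such that $g_k(p)\le0$ when $p_k=0$, and $g_k(p)\ge0$ when $p_k=N$. A *solution* is a unit cell whose corner values have $0$ in their convex hull. We use two known results.

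- Color a square grid with three colors by a circuit, so that the left side has the first color, the rest of the bottom side the second, and the rest of the boundary the third. Finding a cell with all three colors is PPAD-hard [Chen and Deng, 2009]. Replacing the colors by $(-1,0)$, $(0,-1)$ and $(1,1)$ shows that solving grid instances is PPAD-hard for $d=2$. For larger $d$, ignore the extra coordinates and pad $g$ with zeros.
- Let $g$ be a grid instance with values in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, in which no cell has two opposite nonzero values. Every randomized algorithm needs $\Omega(N^{d-1})$ expected queries to find a zero of such a $g$ [Chen and Teng, 2007, Theorem 2.2, with the sign reversed]. Every solution of such an instance has a zero at a corner.

**Theorem 4.** *There are constants $K,c>0$ such that every grid instance $g$ of side $N$ has an associated $(r,5,K)$-smooth market with $n$ buyers and equal budgets, with the following properties.*

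1. *For every $\alpha$, the vector $P(\alpha)$ is determined by $O(1)$ queries to $g$. Given a circuit for $g$, it can be computed to any requested number of bits in polynomial time.*
2. *Any $cN^{-r}$-approximate PE yields a solution of $g$ in polynomial time, with $O(1)$ queries to $g$.*

The hardness in Theorem 1 follows at once. The lower bound in Theorem 2 follows by taking $N=\lfloor(c/\gamma)^{1/r}\rfloor$. The rest of this section proves Theorem 4.

### 3.1 Markets with Prescribed Expenditures

We describe a good by the multipliers at which its bidders tie. A *block* is a pair $(S,q)$, where $S\subseteq[n]$ is nonempty and $q$ is a continuous homogeneous function on $\mathbb R^S$ that vanishes outside some window. Pick $j\in S$. For each $w\in\mathbb R^S$ with $w_j=0$, the block has a good with values $v_i=e^{-w_i}$ for $i\in S$ and $v_i=0$ otherwise. These goods have Lebesgue density $q(w)$, so ties have measure zero.

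The integrands defining $W$, $P_i$ and $V_i$, multiplied by $q(w)$, are invariant under $w\mapsto w+t\mathbf 1$. They can therefore be integrated over any slice $\{w_k=\text{const}\}$, and the choice of $j$ is immaterial. On the slice $w_k=u_k$, buyer $k$ bids $1$ and wins exactly when $w_i>u_i$ for all other $i\in S$. This proves the following formula for $T=\{k\}$, and differentiation gives the other cases:
$$D_TW(u)=\int_{w>u_{S\setminus T}}q(u_T,w)\,dw\qquad(\emptyset\ne T\subseteq S).\tag{3}$$
In particular $D_SW=q$. Also $D_TW=0$ if $T\not\subseteq S$. For $i\in S$ and $|S|\ge2$, the function $W_{-i}$ is the welfare of the block $(S\setminus\{i\},\int q\,dw_i)$.

Call a function *elementary* if it is $C^{r+2}$ and, on each piece of a finite subdivision into rational polyhedra, it is a finite sum of terms $a\cdot(\text{monomial})\cdot e^{\text{rational linear form}}$, with each $a$ a polynomial-time computable real. Elementary functions are closed under sums, products and the integrals above, as one sees by integrating one variable at a time. So a fixed elementary block has elementary expenditures, which can be evaluated in polynomial time. All cutoff functions and one-dimensional densities below are taken to be $C^{r+2}$ and piecewise polynomial with rational data, and all freely chosen constants are rational. Cutoffs take values in $[0,1]$.

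**Lemma 1.** *Let $\varphi$ be a homogeneous $C^n$ function on $\mathbb R^n$. Suppose there is a $C$ such that $\partial_j\varphi(u)=0$ whenever $u_j<\max_iu_i-C$. Then $([n],D_{[n]}\varphi)$ is a signed block with welfare $\varphi$.*

*Proof.* The hypothesis makes $D_{[n]}\varphi$ vanish outside $U_{C+1}$. The function $w\mapsto\partial_j\varphi(u_j,w)$ vanishes once any coordinate exceeds $u_j+C$. Hence (3), with $T=\{j\}$, and the fundamental theorem of calculus give $\partial_jW=\partial_j\varphi$. Summing over $j$ gives $W=\varphi$. ∎

To obtain nonnegative blocks, we match the mixed derivatives from the highest order down.

**Lemma 2.** *Let $F$ be homogeneous on $U_\rho\subseteq\mathbb R^I$, with every $D_SF$ elementary. Suppose that $0<c\le e^{-\bar u_I}D_SF\le C$ on $U_\rho$ for all $|S|\ge2$, and that $\rho$ is small in terms of $c,C,n$. Then there are nonnegative elementary blocks $(S,q_S)$, for $S\subseteq I$ with $|S|\ge2$, such that:*

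- *$q_S$ is supported in $U_\rho$ and $q_S=O(e^{\bar u_S})$;*
- *$F$ minus their total welfare is linear in $\alpha$ on $U_{\rho/2^n}$.*

*The implied constant depends only on $c,C,n$.*

*Proof.* Let $W_S$ be the welfare of $(S,q_S)$. By (3), the first property implies
$$D_TW_S=O(\rho)\,e^{\bar u_T}\quad(\emptyset\ne T\subsetneq S),\qquad V_j=O(\rho)\quad\text{for all }j.\tag{4}$$
Put $\rho_s=\rho/2^{|I|-s}$ and $F_s=F-\sum_{|S|>s}W_S$. For $s=|I|,\dots,1$ we ensure that $D_SF_s=0$ on $U_{\rho_s}$ whenever $|S|>s$. This is vacuous for $s=|I|$.

Suppose it holds for some $s\ge2$, and let $|S|=s$. On the convex set $U_{\rho_s}$, the function $D_SF_s$ has zero derivative in each $u_j$ with $j\notin S$, so it depends only on $u_S$. By (4) it equals $D_SF+O(\rho)e^{\bar u_S}$, so it is positive and $O(e^{\bar u_S})$. Let $q_S$ be its product with a cutoff that is invariant under translation by $\mathbf 1$, equals $1$ on $U_{\rho_{s-1}}$, and is supported in $U_{\rho_s}$. Then $D_SW_S=q_S$, while $D_{S'}W_S=0$ for every other $S'$ with $|S'|\ge s$. This proves the claim for $s-1$.

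Finally, on $U_{\rho_1}$ each $\partial_jF_1$ is a homogeneous function of $u_j$ alone, hence a multiple of $\alpha_j$. So $F_1=\sum_j\partial_jF_1$ is linear in $\alpha$. ∎

**Lemma 3.** *Let $W,H_1,\dots,H_n$ be homogeneous, with $H_i$ independent of $u_i$ and all $D_SW$ and $D_SH_i$ elementary. Suppose that*
$$D_SW(0)>0\quad(|S|\ge2),\qquad D_S(H_i-W)(0)>0\quad(S\ne\emptyset,\ i\notin S).\tag{5}$$
*For every small $\rho$, there are a sum $\nu$ of nonnegative elementary blocks with $V_j(\nu)=O(\rho)$, and numbers $\pi_{ij}=\partial_j(H_i-W)(0)+O(\rho)$, such that*
$$P_i^\nu+\sum_{j\ne i}\pi_{ij}\alpha_j=\partial_iW-W+H_i\qquad\text{on }U_{\rho/4^n}.$$

*Proof.* Apply Lemma 2 to $W$, and let $W^0$ be the total welfare of the resulting blocks. On $U_{\rho/2^n}$ we have $W-W^0=\sum_ja_j\alpha_j$, where $a_j=\partial_jW(0)+O(\rho)$ by (4).

Fix $i$ and a set $S\not\ni i$ with $|S|\ge2$. Only blocks containing $S\cup\{i\}$ contribute to $D_S(W^0_{-i}-W^0)$, and by (3) each contributes $O(\rho)e^{\bar u_S}$. Hence on $U_{\rho/2^n}$,
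$$D_S(H_i-W^0_{-i})=D_S(H_i-W)+O(\rho)e^{\bar u_S}.$$
So Lemma 2 applies to $H_i-W^0_{-i}$ on this window, with $I=[n]\setminus\{i\}$ and with $c,C$ independent of $\rho$. It gives blocks of total welfare $W^i$ such that, on $U_{\rho/4^n}$,
$$H_i-W^0_{-i}-W^i=\sum_{j\ne i}a_{ij}\alpha_j,\qquad a_{ij}=\partial_jH_i(0)+O(\rho).$$

We now place buyer $i$ on top of these blocks. Replace each such $(S,q)$ by $(S\cup\{i\},\,q(w_S)\kappa(\bar w_S-w_i))$, where $\kappa$ is a probability density supported in $[2\rho,3\rho]$. Every good of the new block has $w_j-w_i>\rho$ for all $j\in S$. So on $U_\rho$ buyer $i$ wins all of them, and she pays the welfare of $(S,q)$. The total values remain $O(\rho)$.

Let $\nu$ consist of these lifted blocks, for all $i$, and the blocks of $W^0$. By (2), $P_i^\nu=\partial_iW^0-W^0+W^0_{-i}+W^i$ on $U_\rho$. The lemma follows with $\pi_{ij}=a_{ij}-a_j$. ∎

### 3.2 The Flat Market

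The linear terms in Lemma 3 will be supplied by threshold goods. Given $\sigma>0$, the measure $\mu_{\rm thr}$ contains, for every ordered pair $i\ne j$:

- a unit mass of *goods of type $(i,j)$*, with $v_j=1$, $v_i=e^y$ and all other values zero, where $y$ has a density supported in $[\sigma,2\sigma]$.

These are elementary blocks. On $U_\sigma$, buyer $i$ wins all goods of type $(i,j)$, so her total payment for threshold goods is $\sum_{j\ne i}\alpha_j$.

**Lemma 4.** *There are constants $\sigma\in(0,1/100)$ and $\tau>0$, and a sum $\nu$ of nonnegative elementary blocks, such that:*

- *(a) $V_j(\nu)\le1/4$ for all $j$;*
- *(b) $\nu$ includes a block $([n],q^*)$ with $q^*\ge\tau e^{\bar u}$ on $U_{4n}$;*
- *(c) on $U_{2\sigma}$, the function $P_i^\nu+\sum_{j\ne i}\alpha_j$ is the same for all $i$.*

*Proof.* With sums over nonempty sets, let
$$W=\sum_Sc_{|S|}e^{\bar u_S},\qquad H_i=\sum_{S\not\ni i}\frac{c_{|S|}}{|S|}e^{\bar u_S}.$$
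Then $Z=\partial_iW+H_i=\sum_S(c_{|S|}/|S|)e^{\bar u_S}$ does not depend on $i$. Choose rationals $c_n,c_{n-1},\dots,c_1$ successively so that $D_SW(0)=1$ for all nonempty $S$; this system is triangular.

We check (5). Let $|S|=s\ge1$. For $j\in S$ we have $D_SZ=\partial_jD_SW$, because $H_j$ does not depend on $u_j$. Summing over $j\in S$ and using homogeneity gives
$$s\,D_SZ=D_SW-\sum_{k\notin S}\partial_kD_SW=D_SW+\sum_{k\notin S}D_{S\cup\{k\}}W.$$
For $i\notin S$ we have $D_SH_i=D_SZ+D_{S\cup\{i\}}W$. Therefore $D_S(H_i-W)(0)=(n-s+1)/s>0$. For $s=1$ this equals $n$.

Let $q^*$ be a small multiple of $e^{\bar u}$ times a symmetric, translation-invariant cutoff that equals $1$ on $U_{4n}$. Let $W^*$ be the welfare of $([n],q^*)$. If the multiple is small enough, (5) still holds for $W-W^*$ and $H_i-W^*_{-i}$. Apply Lemma 3 to these functions and add the block $([n],q^*)$. The resulting $\nu$ satisfies
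$$P_i^\nu+\sum_{j\ne i}\pi_{ij}\alpha_j=Z-W\qquad\text{on }U_{\rho/4^n}.$$
If the multiple and then $\rho$ are small enough, we have $V_j(\nu)\le1/4$ and $\pi_{ij}\ge1$. The function $Z-W$ is symmetric, so after averaging over all permutations of the buyers we may assume that all $\pi_{ij}$ are equal. Divide $\nu$ by their common value and take $\sigma=\rho/4^{n+1}$. ∎

We call $\mu_0=\mu_{\rm thr}+\nu$ the *flat market*. On $U_\sigma$ all its buyers spend the same amount. For $n=3$, this amount is proportional to $8\sum_{i<j}\sqrt{\alpha_i\alpha_j}-18(\alpha_1\alpha_2\alpha_3)^{1/3}$. The next lemma controls the market outside $U_\sigma$.

**Lemma 5.** *(a) On $U_{2\sigma}$ we have $\sum_i(u_i-\bar u)P_i^{\mu_0}\ge0$.*

*(b) Add to $\mu_0$ a signed block $([n],q)$ with $|q|\le q^*$, and give each buyer the budget $B=(n-1)/2$. The result is a market with $V_i\le5B$. If $\gamma$ is below a suitable constant, each of its $\gamma$-approximate PE lies in $U_{2\sigma}$ and satisfies $(1-\gamma)B\le P_i\le B$ for all $i$.*

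*Proof.* (a) By Lemma 4(c), the sum would be zero if each good of type $(i,j)$ went to $i$ at price $\alpha_j$. Such a good goes to $j$ instead when $y<u_j-u_i$, and its price is then $e^y\alpha_i\in[\alpha_i,\alpha_j]$. Per unit mass, this changes the sum by
$$(u_j-\bar u)e^y\alpha_i-(u_i-\bar u)\alpha_j=(u_j-u_i)\alpha_j-(u_j-\bar u)(\alpha_j-e^y\alpha_i).$$
The change is nonnegative, since $|u_j-\bar u|\le1$ and $0\le\alpha_j-e^y\alpha_i\le(u_j-u_i)\alpha_j$.

(b) The goods other than threshold goods form a nonnegative measure with total values at most $1/2$. So $V_i\le(n-1)(1+e^{2\sigma})+1/2\le5B$.

In an approximate PE, let $i$ have the largest multiplier and $j\ne i$ the smallest. For each other buyer $k$, buyer $i$ pays at least $\alpha_k$ for the threshold goods she shares with $k$. Buyer $j$ pays at most $\alpha_k$ for those she shares with $k$.

Suppose $u_i-u_j\ge2\sigma$. Then $i$ wins all threshold goods she shares with $j$, and pays at least $2\alpha_j$ for them. Buyer $j$ pays at most $\alpha_j/2$ for non-threshold goods. Hence $P_i-P_j\ge\alpha_j\ge(1-\gamma)/5$. But for small $\gamma$ we have $\alpha_j\le e^{-2\sigma}<1-\gamma$, which forces $P_i-P_j\le\gamma B$, a contradiction.

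So $u\in U_{2\sigma}$. Now $B\ge P_i\ge(n-1)e^{-2\sigma}\alpha_i$ gives $\alpha_i<0.6<1-\gamma$. Hence every buyer spends at least $(1-\gamma)B$. ∎

### 3.3 Simulating a Vector Field

Let $\beta=\sigma/(6n)$, $Q=[-3\beta,3\beta]^d$ and $X=[-1,1]^d$. In this subsection, derivatives are taken with respect to $x\in\mathbb R^d$.

We first turn $g$ into a smooth field. Extend $g$ to $\mathbb Z^d$ by moving each point to the nearest grid point. Let $\psi\ge0$ be a bump supported in $[-1,1]$ whose integer translates sum to $1$. Let $\chi$ be a cutoff that equals $1$ on $[-\beta,\beta]^d$ and is supported in $[-2\beta,2\beta]^d$. With $z=N(x+\beta\mathbf 1)/(2\beta)$, define
$$\hat f(x)=\sum_{p\in\mathbb Z^d}g(p)\prod_k\psi(z_k-p_k),\qquad f(x)=\chi(x)\hat f(x)+(1-\chi(x))x.$$
On $2X$, the derivatives of $f$ of order $j\le r+2$ are $O(N^j)$.

**Lemma 6.** *There is a constant $c_0>0$ such that, if $\|f(x)\|\le c_0$, then any grid cell nearest to $z$ is a solution of $g$.*

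*Proof.* If $|x_k|>\beta$, the boundary condition gives $x_k\hat f_k(x)\ge0$, and so $|f_k(x)|\ge(1-\chi(x))\beta$. If there is no such $k$, then $\chi(x)=1$. In both cases $1-\chi(x)\le c_0/\beta$. For $c_0<\beta$, this puts $x$ in the support of $\chi$ and gives $\|\hat f(x)\|\le c_0+2c_0/\beta$.

The vector $\hat f(x)$ is a convex combination of the corner values of the cell. There are only finitely many subsets of $\{-1,0,1\}^d$, so those convex hulls that miss $0$ are at least a constant distance from it. ∎

We cannot give expenditures the form of $f$ directly. The fields available to us will be gradients, plus a term in the first component that is a function of $x_2,\dots,x_d$ up to a known factor. The way around this is that the other components matter only where the first one is close to zero. If the first component is $G+w\sin t$, with $t$ a fast variable, then
$$\frac{d}{dt}\Big(\frac12\sin2t+\frac{2G}{w}\cos t\Big)=1-2\sin t\cdot\frac{G+w\sin t}{w}.\tag{6}$$
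So a periodic potential can have slope $1$ at every zero of the first component. We use this to correct the components one at a time.

**Lemma 7.** *There are a constant $\zeta>0$, a function $\Phi(x)$, and a function $a(x_2,\dots,x_d)$ such that the field $\theta=\nabla\Phi+e^{-x_1}a\,\mathbf e_1$ has the following properties.*

- *(a) If $x\in X$ and $\|\theta(x)\|\le\zeta$, then $\|f(x)\|\le c_0$.*
- *(b) If $x\in X\setminus Q$, then $\langle x,\theta(x)\rangle\ge\beta^2$.*
- *(c) The functions $\Phi$, $\nabla\Phi$ and $a$ are $C^r$, and on $2X$ their derivatives of order $j\le r$ are $O(N^j)$.*
- *(d) Their values at $x$ depend on $O(1)$ values of $g$ and are computable in polynomial time.*

*Proof.* Let $\eta$ be a small constant. Put $\eta_m=\eta^{2m-1}$ and $\zeta=\eta_{d+1}$. We use frequencies $\lambda_m=L_mN$, with constants $L_1,\dots,L_d$ chosen below, and amplitudes $w_1=\eta_1$ and $w_m=\eta_me^{-x_1}$ for $m\ge2$. Let $\chi'$ be a cutoff that equals $1$ on $[-2\beta,2\beta]^d$ and is supported in $Q$. Set
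$$F=f+\eta_1\chi'\sin(\lambda_1x_1)\,\mathbf e_2,\qquad A=F-x.$$
Then $A$ is supported in $Q$ and $\|A\|\le3$. For $m=1,\dots,d$, define
$$\Psi_m=\frac{A_m}{\lambda_m}\Big(\frac12\sin(2\lambda_mx_m)+\frac{2G_m}{w_m}\cos(\lambda_mx_m)\Big),\qquad\hat G_m=G_m+w_m\sin(\lambda_mx_m),$$
where
$$G_1=f_2,\qquad G_2=x_1+\partial_1\Psi_1,\qquad G_{m+1}=\hat G_m\quad(m\ge2).$$
Finally, let
$$\Phi=\frac12\sum_mx_m^2+\sum_m\Psi_m,\qquad a=\sum_{m=2}^d\eta_m\sin(\lambda_mx_m).$$

By induction on $m$, the derivatives of order $j\le r+1$ of $A_m$, $G_m$ and $N\Psi_m$ are $O(N^j)$ on $2X$. This gives (c), and (d) follows from the formulas.

The functions $A_m$, $G_m$ and $w_m$ involve only $L_1,\dots,L_{m-1}$. So the terms of $\nabla\Psi_m$ in which the derivative falls on one of them are at most $C/L_m$, where $C$ depends on $\eta,L_1,\dots,L_{m-1}$ but not on $N$ or $g$. Choose the $L_m$ successively so large that, by (6),
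$$\Big\|\nabla\Psi_m-A_m\Big(1-2\sin(\lambda_mx_m)\frac{\hat G_m}{w_m}\Big)\mathbf e_m\Big\|\le\zeta.\tag{7}$$

In the rest of the proof, implied constants depend only on $d$. On $X$, the bound (7) gives
$$\theta_1=\hat G_d+O(\zeta),\qquad\theta_m=F_m+O(|\hat G_m|/\eta_m)+O(\zeta)\quad(m\ge2).$$
Suppose $\|\theta(x)\|\le\zeta$. Then $\hat G_d=O(\eta_{d+1})$. Removing the oscillations one at a time gives $\hat G_m=O(\eta_{m+1})$ for $2\le m\le d$, and $G_2=O(\eta_2)$. Since $\eta_{m+1}/\eta_m=\eta^2$, we get $F_m=O(\eta^2)$ for $m\ge2$. Hence $f_m=O(\eta)$ for $m\ge2$.

It remains to bound $f_1$. Wherever $A_1\ne0$ we have $\chi'=1$, and therefore $\hat G_1=F_2$. So (7) with $m=1$ gives
$$G_2=f_1+O(|F_2|/\eta)+O(\zeta).$$
Thus $f_1=O(\eta)$, and (a) holds for small $\eta$.

On $X\setminus Q$ we have $\theta=x+O(\eta^3)\mathbf e_1$ and $\|x\|>3\beta$. This gives (b) for small $\eta$. ∎

### 3.4 Extracting Solutions from Pacing Equilibria

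*Proof of Theorem 4.* Define $b_1=(n-1,-1,\dots,-1)\in\mathbb R^n$, and $b_k=\mathbf e_k-\mathbf e_n$ for $2\le k\le d$. Introduce coordinates $(t,x)$ by $u=t\mathbf 1+\sum_kx_kb_k$. Writing $\bar u_{-1}$ for the mean of $u_2,\dots,u_n$, we have
$$t=\bar u,\qquad t-x_1=\bar u_{-1},\qquad x_1=\frac{u_1-\bar u_{-1}}n,\qquad x_k=u_k-\bar u_{-1}\quad(k\ge2).$$
Consequently:

- $x\in Q$ implies $u\in U_\sigma$;
- $u\in U_{2\sigma}$ implies $x\in X$;
- $x\in2X$ implies $u\in U_{4n}$.

**The market.** Multiply $\Phi$ and $a$ by cutoffs, in their own variables, that equal $1$ on the cube of radius $1$ and vanish outside the cube of radius $2$. Lemma 7 remains valid. Let $\omega(x_1)$ be a cutoff that equals $1$ for $x_1\le-2$ and $0$ for $x_1\ge-1$. With $\varepsilon=c_1N^{-r}$ for a small constant $c_1$, define
$$h=\frac{\varepsilon}{n-1}\,e^{t-x_1}a(x_2,\dots,x_d),\qquad\varphi=\varepsilon e^t\Phi(x)+\omega(x_1)h.$$
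Note that $h$ does not depend on $u_1$.

We check that Lemma 1 applies to $\varphi$. It is $C^n$, because $n\le r+1$. Its first summand vanishes outside $U_{4n}$. On the support of the second, $u_2,\dots,u_n$ are within a constant of each other and $u_1\le\bar u_{-1}$, so each $u_j$ with $j\ge2$ is within a constant of the maximum. Finally, $\partial(\omega h)/\partial u_1=\omega'h/n$ vanishes unless $x\in2X$.

So $q=D_{[n]}\varphi$ defines a signed block $\xi$ with welfare $\varphi$, and $q$ vanishes unless $x\in2X$. Computing $q$ takes at most $n-1$ derivatives of $\Phi$, $\nabla\Phi$ and $a$. By Lemma 7(c), $|q|=O(\varepsilon N^{n-1})e^t$. Since $r\ge n-1$, Lemma 4(b) gives $|q|\le q^*$ for small $c_1$. Our market is $\mu_0+\xi$, with all budgets equal to $B=(n-1)/2$. By Lemma 5, it satisfies $V_i\le5B$.

**Its expenditures.** As $u_1\to-\infty$ we have $\varphi\to h$. As $u_j\to-\infty$ with $j\ge2$ we have $\varphi\to0$, because $n\ge3$ and so $(u_2,\dots,u_n)$ leaves every window. By (2),
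$$P_i=P_i^{\mu_0}+P_i^\xi,\qquad P_i^\xi=\frac{\partial\varphi}{\partial u_i}-\varphi+\mathbf 1[i=1]\,h.\tag{8}$$
The function $P^{\mu_0}$ is elementary and independent of $g$ and $N$. So part 1 follows from Lemma 7(d).

On $[-\ln10,0]^n$ we have $|x_1|<1$, so $\omega=0$. By Lemma 7(c), the derivatives of $P^\xi$ of order at most $r$ are then $O(\varepsilon N^r)=O(1)$. Hence the market is $(r,5,K)$-smooth for a constant $K$.

For $x\in X$, equation (8) and $\langle b_k,\mathbf 1\rangle=0$ give
$$\langle b_k,P^\xi\rangle=\frac{\partial\varphi}{\partial x_k}+\mathbf 1[k=1](n-1)h=\varepsilon e^t\theta_k(x).\tag{9}$$

**Its equilibria.** Let $\gamma=c_2\varepsilon$ for a small constant $c_2$, and consider a $\gamma$-approximate PE. By Lemma 5(b), we have $u\in U_{2\sigma}$ and $\langle b_k,P\rangle=O(\gamma)$ for all $k$. By (1), $e^t\ge1/10$.

If $x\notin Q$, then Lemma 5(a), equation (9) and Lemma 7(b) give
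$$O(\gamma)=\sum_kx_k\langle b_k,P\rangle=\sum_i(u_i-\bar u)P_i^{\mu_0}+\varepsilon e^t\langle x,\theta(x)\rangle\ge\varepsilon\beta^2/10.$$
This is impossible for small $c_2$. So $x\in Q$, where all buyers spend the same amount in $\mu_0$. Now (9) gives $\|\theta(x)\|=O(\gamma/\varepsilon)$, which is at most $\zeta$ for small $c_2$. By Lemmas 7(a) and 6, a cell nearest to $z$ is a solution. We find one by approximating $z$ and testing the $O(1)$ nearby cells. This proves part 2, with $c=c_1c_2$. ∎

## 4 Algorithms and Membership in PPAD

Loads scale linearly with $\alpha$. It therefore suffices to find multipliers with nearly equal loads and rescale them. For the same reason, we may query any positive vector.

### 4.1 Two Buyers and PPAD Membership

*Proof of Theorem 1.* Hardness was shown in Section 3.

Let $n=2$. By (1), the difference $\ell_1-\ell_2$ is nonpositive at $\alpha=(1/R,1)$ and nonnegative at $(1,1/R)$. On the segment between these points it is $O(RK)$-Lipschitz, and $\max_i\ell_i\ge1/2$. Bisection finds a point with $|\ell_1-\ell_2|\le\gamma/8$ in $O(\log(RK/\gamma))$ approximate evaluations. Dividing this point by a rational number between $\max_i\ell_i$ and $(1+\gamma/4)\max_i\ell_i$ gives a $\gamma$-approximate PE.

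For general $n$, the map $T(\alpha)_i=\alpha_i/\ell_i(\alpha)$ sends $[1/R,1]^n$ to itself, by (1). It is polynomial-time computable, and its Lipschitz constant has polynomial bit length. Finding $\alpha$ with $\|T(\alpha)-\alpha\|\le\gamma/(2R)$ is therefore in PPAD [Etessami and Yannakakis, 2010, Proposition 2.2]. Such an $\alpha$ has $|1/\ell_i(\alpha)-1|\le\gamma/2$ for all $i$, so $(1-\gamma/2)\alpha$ is a $\gamma$-approximate PE. ∎

### 4.2 A Matching Upper Bound

*Proof of Theorem 2.* The lower bound was shown in Section 3. For the upper bound, let $d=n-1$, normalize $u=(y,0)$, and let $Y=[-1-\ln R,\,1+\ln R]^d$. By homogeneity, $P_i/B_i$ has $r$ bounded derivatives in $y$ wherever $u\in U_{\ln2R}$.

Divide $Y$ into $J^d$ equal cells, where $J=\Theta(\gamma^{-1/r})$ is a sufficiently large power of two. On each cell, interpolate $P_i/B_i$ at $(r+1)^d$ equally spaced nodes by a polynomial of degree $r$ in each variable. On any face, the interpolant is determined by the nodes on that face, so the pieces join continuously. Interpolation reproduces the Taylor polynomial of degree $r-1$. Hence the error is $O(J^{-r})\le\gamma/2$ on every cell that lies in $U_{\ln2R}$.

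Let $\tilde\ell_i$ be the interpolant clipped to $[\alpha_i,R\alpha_i]$. The true load $\ell_i$ is $P_i/B_i$ clipped to the same interval. Define $F:Y\to\mathbb R^d$ by $F_i=\ln\tilde\ell_i-\ln\tilde\ell_n$. Then $\|F(y)-y\|\le\ln R$, so $F$ has degree $1$ on $Y$ with respect to $0$.

Split the current cube, initially $Y$, into $2^d$ equal subcubes, and query the nodes on their boundaries. If $F$ vanishes on one of these boundaries, stop. Otherwise the boundary values determine the degree on each subcube, and one of the degrees is nonzero. Continue with that subcube. When a single cell remains, query all its nodes. This locates a zero of $F$, and since $d\ge2$, the number of queries is $\sum_jO((J/2^j)^{d-1})=O(J^{n-2})$.

At the zero, all $\tilde\ell_i$ equal a common value $L\ge\alpha_n=1$. So the multipliers are within a factor $R$ of each other, and for large $J$ the cell of the zero lies in $U_{\ln2R}$. Hence $|\ell_i-L|\le\gamma/2$ for all $i$, and $\alpha/((1+\gamma/2)L)$ is a $\gamma$-approximate PE. ∎

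### 4.3 Polynomially Many Queries for Any Number of Buyers

Call $z=(P_i/B_i)_i$, restricted to $\alpha\in[1/R,1]^n$, the *profile* of a market. There are far fewer profiles than Lipschitz functions.

**Lemma 8.** *For $\varepsilon\in(0,1/2)$, there is a finite set $\mathcal H$ of profiles of $(1,R,K)$-smooth markets such that every such profile is uniformly within $\varepsilon$ of a member of $\mathcal H$. One can take $\log|\mathcal H|=O(n^3R^2\varepsilon^{-2}\log(nRK/\varepsilon))$. For fixed $n$, one can take $\log|\mathcal H|=(R/\varepsilon)\cdot\mathrm{polylog}(RK/\varepsilon)$.*

The proof is in Appendix A.

*Proof of Theorem 3.* Let $\varepsilon=\gamma/2$. Maintain a set of candidates, initially $\mathcal H$. Let $\hat z$ be their pointwise, coordinatewise lower median. It is continuous and satisfies $0\le\hat z_i\le R\alpha_i$. Brouwer's theorem, applied to the map $T$ of Section 4.1 with $\hat z$ in place of $z$, gives $\alpha\in[1/R,1]^n$ with $\max\{\alpha_i,\hat z_i(\alpha)\}=1$ for all $i$. Query this $\alpha$.

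If $\|z(\alpha)-\hat z(\alpha)\|\le\varepsilon$, then all loads lie in $[1-\varepsilon,1+\varepsilon]$, and $\alpha/(1+\varepsilon)$ is a $\gamma$-approximate PE. Otherwise, discard every candidate that differs from $z$ by more than $\varepsilon$ at $\alpha$. This removes at least half of the candidates, and never one that is uniformly within $\varepsilon$ of $z$. So the algorithm stops within $\log_2|\mathcal H|+1$ queries. ∎

## 5 Conclusion

When a smooth market is accessed through its expenditures, second-price pacing with $n$ buyers is as hard as finding a fixed point in dimension $n-1$. In particular, three buyers suffice for PPAD-hardness at high accuracy.

One gap remains. For $r<n-1$, our results place the exponent of $1/\gamma$ in the query complexity between $(n-2)/(n-1)$ and $1$, and we do not know its value. It would also be interesting to study richer feedback. By (8) and the formula for $\varphi$, our lower bound survives if each query also reports the total value that each buyer wins. It does not cover algorithms that see the values of individual goods.

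## A Proof of Lemma 8

Let $\delta=1/\lceil16R/\varepsilon\rceil$. Choose $M$ so that every probability measure on $[0,\infty)^{n-1}$ agrees with the uniform distribution on some $M$ points, to within $\delta$, on all boxes $\prod_j[0,c_j)$. These boxes have VC dimension $n-1$, so $M=O(n/\delta^2)$ suffices [Li et al., 2001]. Aistleitner and Dick [2014] show that for every probability measure on $[0,1]^d$, some $M$ points achieve error $O_d(M^{-1}\log^{(3d+1)/2}M)$ on such boxes. After a monotone change of coordinates, this allows $M=\delta^{-1}\mathrm{polylog}(1/\delta)$ for fixed $n$.

Let $\Gamma$ be a grid on $u\in[-\ln R,0]^n$ with spacing at most $\varepsilon/(4nK)$ and $J=O(nK\ln R/\varepsilon)$ points per side. A profile changes by at most $\varepsilon/4$ between any point and the nearest grid point. We give each market a description of $O(n^2M\log(J/\delta))$ bits that determines its profile on $\Gamma$ to within $\varepsilon/4$. Two profiles with the same description are then uniformly within $\varepsilon$. Choosing one profile for each description that occurs proves the lemma.

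Fix a buyer $i$ with $V_i>0$; if $V_i=0$, then $z_i=0$. Let $\mu_i$ be the law of $y=(v_j/v_i)_{j\ne i}$ under the probability measure $v_i\,d\mu/V_i$. Put
$$C_\alpha(s)=\mu_i\{y:\ y_j<s\alpha_i/\alpha_j\text{ for all }j\ne i\}.$$
This is the probability that the highest competing bid is below $s$ times the bid of $i$. Therefore
$$z_i(\alpha)=\frac{V_i}{B_i}\,\alpha_i\int_0^1\big(C_\alpha(1)-C_\alpha(s)\big)\,ds.$$
We make three approximations.

1. Replace the integral by a Riemann sum with step $\delta$. Since $C_\alpha$ is monotone, this costs at most $R\delta$.
2. Replace $\mu_i$ by $M$ points as above. This costs at most $2R\delta$.
3. Round $V_i/B_i$ to a multiple of $\delta$. This costs at most $\delta$.

The total error is at most $4R\delta\le\varepsilon/4$. For $\alpha\in\Gamma$, the result depends only on the rounded ratio and on the position of each coordinate of each point among the $O(J^2/\delta)$ numbers $s\alpha_i/\alpha_j$, where $s\in\{0,\delta,\dots,1\}$. Recording these data for all $n$ buyers takes $O(n^2M\log(J/\delta))$ bits. ∎
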